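\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Entropy thresholds for device-independent amplification \\ of min-entropy sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Untrusted quantum devices can turn a single weak source of randomness into almost uniform bits. The known protocols for arbitrary sources of low min-entropy use a number of devices that grows with the length of the source, and it has been open whether a fixed number is enough. We show that it is not. Every protocol with $t$ devices fails on some $n$-bit source of min-entropy $(n-2)/2^{t-1}$, however long it runs and even if it feeds the answers of one device to another. With polynomially many queries to the devices, min-entropy $k$ requires $\Omega(n/(k\log n))$ devices.

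We also prove a converse in the Markov model, where the source and the devices are independent given the adversary's quantum side information. There, $t\geq2$ devices amplify every source of constant entropy rate above $1/t$, with linear output length and exponentially small error. In this model two devices therefore suffice exactly when the rate exceeds $1/2$, and for protocols with $o(n)$ queries the threshold for $t$ devices is exactly $1/t$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The most general model of weak randomness is a string $X$ of $n$ bits about which one knows only that its min-entropy is at least $k$. No classical algorithm can obtain an unbiased bit from every such source, even for $k=n-1$. Quantum mechanics offers a way around this. In device-independent randomness amplification~\cite{CR12}, the source is used to choose questions for several untrusted devices that cannot communicate. Suitable answers show that the devices behave non-locally, and hence that they produce new randomness.

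The main cost of such a protocol is the number of devices, since each one has to be isolated from all the others. For Santha--Vazirani sources, in which every bit is somewhat unpredictable given the earlier ones, two devices are enough~\cite{KA20}. Chung, Shi and Wu~\cite{CSW14} showed that arbitrary min-entropy sources can be amplified too, but with a number of devices that grows with $n$ and with the inverse of the error.

Whether a constant number would do is asked in~\cite{CSW14,PP15,APS16,Ram23}. It is one of the motivations of Arnon-Friedman, Portmann and Scholz~\cite{APS16}, who proved that multi-source extractors remain secure when their inputs form a Markov chain with the quantum side information, and proposed Markov conditions as a basis for protocols with few devices. This leads to the question studied here: \emph{how much entropy must a source have to be amplified with a given number of devices?}

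A lower bound has to deal with \emph{adaptive} protocols, in which the answers of one device determine the questions put to another. Honest devices produce fresh randomness, so an adaptive protocol can run any number of new tests after the source has been used up. In the related task of randomness expansion this makes a decisive difference. Natural classes of non-adaptive protocols have bounded expansion~\cite{CVY13}, while adaptive ones achieve unbounded expansion with a constant number of devices~\cite{CY14}. We show that for amplification adaptivity cannot make the number of devices constant.

\subsection{Results and contributions}

A \emph{query} is one question to one device together with its answer; both may be arbitrarily long. We say that a protocol is \emph{fooled at entropy $k$} if there are a set of at least $2^k$ source strings and deterministic classical devices such that the protocol accepts on every string of the set, always with the same first output bit. Such a protocol is insecure for min-entropy $k$, even against an adversary with no side information. Formal definitions are given in Section~\ref{sec:def}.

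Our first result places no limit on the running time, the number of queries or the adaptivity of the protocol.

\begin{thm}\label{thm:all}
Consider a protocol with $t$ devices and an $n$-bit source. Suppose that some quantum devices make it accept with probability at least $1/2$ when the source is uniform and independent of them. Then the protocol is fooled at entropy $(n-2)/2^{t-1}$.
\end{thm}

Thus no fixed number of devices can amplify all sources of sublinear min-entropy. A bound on the number of queries gives a much better dependence on $t$.

\begin{thm}\label{thm:queries}
Suppose that a protocol as in Theorem~\ref{thm:all} makes at most $R\geq1$ queries and is not fooled at entropy $k\geq1$. Then, with $s=t(k+1)$,
\begin{equation}\label{eq:tradeoff}
 n-2\;\leq\; s+s\log\Big(1+\frac Rs\Big)+R\log\Big(1+\frac sR\Big)\;.
\end{equation}
In particular, $t=\Omega(n/(k\log n))$ if $R=\mathrm{poly}(n)$, $t=\Omega(n/k)$ if $R=O(n)$, and $t(k+1)\geq n-o(n)$ if $R=o(n)$.
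\end{thm}

Our third result is a protocol that meets the last of these bounds. It works in the \emph{Markov model}: the source $X$, the adversary's quantum system $C$ and the devices $D$ initially satisfy $I(X:D|C)=0$. The devices may be entangled with each other and with the adversary, and may have been built with full knowledge of the distribution of the source. The output remains secret if the source is later published.

\begin{thm}\label{thm:protocol}
Fix an integer $t\geq2$ and constants $1/t<\delta\leq1$ and $\beta>0$. For all large $n$ there is a protocol with $t$ devices that amplifies every $n$-bit source of min-entropy $\delta n$ in the Markov model, with $\Omega(n)$ output bits and error $2^{-\Omega(n)}$. It makes at most $\beta n$ queries, is non-adaptive, runs in polynomial time and tolerates a constant rate of noise.
\end{thm}

The constants in Theorem~\ref{thm:protocol} depend on $t$, $\delta$ and $\beta$, and are far from practical. Together the three theorems give sharp thresholds.

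\begin{cor}\label{cor:threshold}
Let $0<\delta\leq1$ be constant, and consider amplifying all sources of min-entropy $\delta n$ in the Markov model with error tending to zero.
\begin{enumerate}
\item With two devices this is possible if and only if $\delta>1/2$.
\item With a fixed number $t\geq2$ of devices and $o(n)$ queries it is possible if $\delta>1/t$ and impossible if $\delta<1/t$.
\end{enumerate}
\end{cor}

For $t\geq3$ and an unrestricted number of queries we do not determine the threshold. Our results place it between $2^{1-t}$ and $1/t$.

\subsection{Related work}

The closest earlier lower bound is due to Thinh, Sheridan and Scarani~\cite{TSS13}. They consider repeated Bell tests whose settings are read directly from the source. For $t$ parties with $q$ settings each, they show that a local model can fake the test with $\log(tq-t+1)$ bits of min-entropy per run. As $q$ grows this rate tends to $1/t$, so the value $1/t$ is already implicit in their work. Their argument uses the product structure of the settings. It does not cover protocols that preprocess the source or choose questions adaptively. The authors of~\cite{CSW14} also mention a polynomial lower bound on the number of devices, but for devices that may communicate between rounds. The devices in our attacks never communicate.

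On the positive side, the protocols of~\cite{CSW14,BPPP14} use a growing number of devices. Plesch and Pivoluska~\cite{PP14} use three noiseless devices for sources of rate above $\frac14\log10\approx0.83$. Other protocols with few devices need structured sources: Santha--Vazirani sources in~\cite{BRG13,KA20}, and sources with two blocks, the second of conditional rate above $1/2$, in~\cite{Ram23}. The two-device protocols of~\cite{KA20,Ram23} also make Markov assumptions, and combine entropy accumulation with the extractors of~\cite{APS16}. We follow this general plan. The model of~\cite{CSW14} is more general than ours, as it allows arbitrary quantum correlations between the source and the devices. Theorems~\ref{thm:all} and~\ref{thm:queries} apply to that model, whereas Theorem~\ref{thm:protocol} is proven only in the Markov model.

\subsection{Proof outline and techniques}

For the lower bounds we consider all accepting runs of the protocol. Two runs conflict if some device answers the same question differently after the same history. Runs without conflicts can all be produced by one deterministic strategy. Conflicting runs correspond to orthogonal projectors, which is a sequential form of local orthogonality~\cite{FSA13,CSWi14}. It therefore suffices to bound the norm of a sum of such projectors in terms of the largest conflict-free set. This formulation does not refer to the way the questions were chosen, and so it covers adaptive protocols.

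For Theorem~\ref{thm:all} we split the compatibility relation into $2^{t-1}$ partial orders and colour by height, a known argument for intersections of comparability graphs~\cite{Mir71,Gya87}. For Theorem~\ref{thm:queries} we square the sum of projectors and obtain a recursion over pairs of sets of runs that \emph{every} device can tell apart.

The proof of Theorem~\ref{thm:protocol} has three steps.
\begin{enumerate}
\item We construct a game with inputs in $[q]^t$ that certifies randomness on \emph{any} set of somewhat more than $q$ inputs. Such a set, projected on some pair of devices, is a graph with a large clique minor. Into the minor we embed a test for many qubits, built from magic squares~\cite{Mer90,Per90}. Minors were used to embed magic games in~\cite{Ark12}, and testing qubits through pairwise relations is in the spirit of~\cite{CRSV18}.
\item The certified randomness is \emph{local} in the sense of~\cite{MS17}: it is hidden even from the other devices once they have answered. By the entropy accumulation theorem of~\cite{MFSR22}, some device collects a linear amount of it at a time when much of the source is still unused.
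\item That device never sees all of the remaining source, so its answers and the source form a Markov chain to which~\cite{APS16} applies. The devices jointly see the whole source, however, and could try to bias the output by causing an abort. To prevent this, the answers become much shorter from one stage of the protocol to the next. All later answers of the device can then be counted as side information.
\end{enumerate}

\paragraph{Organisation of the paper.} Section~\ref{sec:prel} states the known results that we use, and Section~\ref{sec:def} defines the model. The lower bounds are proven in Section~\ref{sec:lower} and the protocol is analysed in Section~\ref{sec:upper}, with one proof deferred to Appendix~\ref{sec:app}. Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prel}

Quantum systems are finite-dimensional and logarithms are binary. We write $\|\cdot\|$ for the vector and operator norms, $\|\cdot\|_1$ for the trace norm, $\rho_{U_m}$ for the uniform state on $m$ bits, and $\bar i$ for $[t]\setminus\{i\}$. For classical $X$, the min-entropy $\Hmin(X|C)$ is minus the logarithm of the best probability of guessing $X$ from $C$, and $\Hmin^\zeta$ is its smooth version. We use data processing and the following standard inequalities~\cite{Tom16}, where $B$ is a classical string of $|B|$ bits:
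\begin{equation}\label{eq:chain}
 \Hmin^\zeta(AB|C)\geq\Hmin^\zeta(A|C)\;,\qquad \Hmin^\zeta(A|BC)\geq\Hmin^\zeta(A|C)-|B|\;.
\end{equation}
We write $X\leftrightarrow C\leftrightarrow D$ if $I(X:D|C)=0$. By~\cite{HJPW04} such a state has the form
\begin{equation}\label{eq:markov}
 \rho_{XCD}=\bigoplus_\theta \mathrm p(\theta)\,\rho_{XC_1^\theta}\otimes\rho_{DC_2^\theta}\;.
\end{equation}

The following three results are needed only for Theorem~\ref{thm:protocol}.

\begin{lemma}[\cite{APS16,Li26}]\label{lem:ext}
Fix $0<\gamma\leq1$ and an integer $\Lambda\geq1$. For large $n$ there is a polynomial-time function $\Ext:\{0,1\}^{\Lambda n}\times\{0,1\}^{\Lambda n}\to\{0,1\}^m$ with $m=\Omega(n)$ and the following property. If $A$ and $X$ are classical, $A\leftrightarrow F\leftrightarrow X$, $\Hmin^\zeta(A|F)\geq\gamma n$ and $\Hmin(X|F)\geq\gamma n$, then
\[
 \tfrac12\big\|\rho_{\Ext(A,X)XF}-\rho_{U_m}\otimes\rho_{XF}\big\|_1\leq6\zeta+2^{-\Omega(n)}\;.
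\]
\end{lemma}

\begin{proof}
For a small enough constant $c\leq\gamma/8$, \cite[Theorem~1.7 and Remark~1.8]{Li26} gives an explicit strong two-source extractor for entropy $k_0=\lceil\gamma n/2\rceil$, with error $\eps_0=2^{-cn}$ and $m=\lfloor cn/2\rfloor$ output bits. By~\cite[Theorem~2]{APS16} it is strong and quantum-proof in the Markov model for entropy $k_0+cn$, with error $\eps_1=\sqrt{3\eps_02^{m-2}}$. By~\cite[Section~5.1]{APS16}, with a further $cn+1$ bits of entropy in each source the first entropy may be smooth, and the error is then $6\zeta+4\eps_0+2\eps_1$.
\end{proof}

Only the running time relies on~\cite{Li26}, since a random function has the required classical parameters.

\begin{lemma}[Entropy accumulation, {\cite[Theorem~4.3]{MFSR22}}]\label{lem:eat}
For $r\in[N]$, consider channels from $M_{r-1}E_{r-1}$ to $O_rT_rM_rE_r$, where $O_r$ and $T_r$ are classical with fixed alphabets. Let $f$ be a real function on the alphabet of $T_r$. Assume that for every $r$:
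\begin{enumerate}
\item $T_r$ is a function of $O_r$ and of classical registers in $E_r$ that the later channels keep;
\item tracing out $O_rT_rM_r$ gives a channel that discards $M_{r-1}$ and acts only on $E_{r-1}$;
\item $H(O_r|E_r\tilde E)\geq\mathbb E f(T_r)$ for every input state on $M_{r-1}E_{r-1}\tilde E$.
\end{enumerate}
For each $\xi>0$ there is $c>0$, depending only on $\xi$, $f$ and the alphabets, such that the following holds for large $N$, for $\zeta=2^{-cN}$ and for any initial state. Let $\Omega$ be an event determined by $T_1,\dots,T_N$, with $\Pr[\Omega]\geq\zeta$, on which $\sum_rf(T_r)\geq2\xi N$. Then, conditioned on $\Omega$,
\[
 \Hmin^\zeta(O_1\cdots O_N|E_N)\geq\xi N\;.
\]
\end{lemma}

This is the cited theorem with its R\'enyi parameter fixed close enough to one. The last result is a weak form of the Kostochka--Thomason bound.

\begin{lemma}[\cite{Kos84,Tho84}]\label{lem:minor}
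There is a constant $c_0$ such that every graph of average degree at least $c_0r^2$ has a $K_r$ minor, that is, $r$ disjoint connected vertex sets any two of which are joined by an edge.
\end{lemma}

\section{Randomness amplification protocols}\label{sec:def}

\begin{definition}[Protocol]
A \emph{protocol with $t$ devices} is a deterministic algorithm with input $x\in\{0,1\}^n$. In a \emph{query} it sends a question to one device and receives an answer, both from finite alphabets. The choice of device and question may depend on $x$ and on all earlier answers. After at most $R<\infty$ queries the protocol either aborts, or accepts and outputs $z\in\{0,1\}^m$, where $m\geq1$.

Device $i$ holds a quantum system $D_i$. It answers by applying an instrument to $D_i$ that may depend on the question and on its own earlier questions and answers. The devices cannot communicate with each other or with the adversary.
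\end{definition}

\begin{definition}[Amplification in the Markov model]\label{def:amp}
A protocol \emph{amplifies min-entropy $k$ with error $\eps$ in the Markov model} if both of the following hold.
\begin{enumerate}
\item (Completeness.) There are devices, prepared independently of $x$, that make it accept with probability at least $1-\eps$ for every $x$.
\item (Soundness.) For all devices $D=D_1\cdots D_t$ and all initial states with $X\leftrightarrow C\leftrightarrow D$ and $\Hmin(X|C)\geq k$,
\begin{equation}\label{eq:sound}
 \tfrac12\big\|\rho^{\mathrm{acc}}_{ZXC}-\rho_{U_m}\otimes\rho^{\mathrm{acc}}_{XC}\big\|_1\leq\eps\;,
\end{equation}
where $\rho^{\mathrm{acc}}$ is the subnormalised final state on the event that the protocol accepts.
\end{enumerate}
\end{definition}

Suppose that a protocol is fooled at entropy $k$, and let $0\leq j\leq n-k$. Some source of min-entropy $k+j$ gives the fooling set probability at least $2^{-j}$. With deterministic devices $Z$ is a function of $X$, and the Markov condition holds with trivial $C$. Hence
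\begin{equation}\label{eq:fooled}
 \text{the soundness error at min-entropy $k+j$ is at least } 2^{-j-1}\;.
\end{equation}

\section{Lower bounds on the number of devices}\label{sec:lower}

In this section we fix a protocol and quantum devices as in Theorem~\ref{thm:all}.

\subsection{Runs and conflicts}

A \emph{view} is a word $v=u_1a_1\cdots u_ra_r$ of alternating questions and answers, and $|v|=r$ is its number of queries. A \emph{run} $\tau$ consists of an input $x$ and the views $v_1(\tau),\dots,v_t(\tau)$ of the devices in a complete execution on $x$. As the protocol is deterministic, the run determines the execution. Let $|\tau|=\sum_i|v_i(\tau)|\leq R$.

Let $w_i(\tau)$ be $v_i(\tau)$ followed by a dummy question $\#_\tau$ that is used for no other run. For $\tau\neq\tau'$, neither of $w_i(\tau)$ and $w_i(\tau')$ is a prefix of the other, so they have a first position of difference. The runs \emph{conflict} if for some $i$ this position holds an answer. Otherwise they are \emph{compatible}. For a set $S$ of runs, $\alpha(S)$ is the largest size of a pairwise compatible subset.

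\begin{lemma}\label{lem:classical}
If all runs in a non-empty set $S$ accept with the same first output bit, then the protocol is fooled at entropy $\log\alpha(S)$.
\end{lemma}

\begin{proof}
Let $I\subseteq S$ be pairwise compatible. After view $v$ and question $u$, let device $i$ answer $a$ if $vua$ is a prefix of $v_i(\tau)$ for some $\tau\in I$. By compatibility there is at most one such $a$; if there is none, the device gives a fixed answer. For each $\tau\in I$, induction on the queries shows that these devices produce $\tau$ on the input of $\tau$. Since the execution is now deterministic, the runs in $I$ have distinct inputs.
\end{proof}

\begin{lemma}\label{lem:projectors}
There are projectors $\Pi_\tau$ with $\Pi_\tau\Pi_{\tau'}=0$ whenever $\tau$ and $\tau'$ conflict, and a set $S_0$ of accepting runs with a common first output bit, such that $\big\|\sum_{\tau\in S_0}\Pi_\tau\big\|\geq2^{n-2}$.
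\end{lemma}

\begin{proof}
Purify the state of the devices and dilate their instruments. The initial state is then a unit vector $\psi$. At its $j$-th query a device applies a unitary to its memory and to a fresh $j$-th answer register, and measures that register. The unitary depends on the view so far and on the question.

For a view $v=u_1a_1\cdots u_ra_r$ of device $i$, let $W_v$ be the product of the $r$ unitaries, and put
\[
 \Pi^i_v=W_v^\dagger\big(|a_1\cdots a_r\rangle\langle a_1\cdots a_r|\otimes I\big)W_v\;.
\]
Later unitaries do not act on earlier answer registers, so $\Pi^i_{v'}\leq\Pi^i_v$ when $v'$ extends $v$. Views that differ only in the last answer have orthogonal projectors. Therefore the projectors $\Pi_\tau=\bigotimes_i\Pi^i_{v_i(\tau)}$ of conflicting runs are orthogonal.

Operations on different devices commute, so the probability of $\tau$ given its input is $\langle\psi|\Pi_\tau|\psi\rangle$, whatever the order of the queries. Over all accepting runs these probabilities sum to at least $2^{n-1}$. Let $S_0$ consist of the accepting runs with the more likely first output bit.
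\end{proof}

\subsection{Arbitrary protocols}

\begin{lemma}\label{lem:orders}
Every set $S$ of runs satisfies $\big\|\sum_{\tau\in S}\Pi_\tau\big\|\leq\alpha(S)^{2^{t-1}}$.
\end{lemma}

\begin{proof}
Order words lexicographically. For $\sigma\in\{+,-\}^t$ with $\sigma_1=+$, write $\tau\prec_\sigma\tau'$ if the two runs are compatible, $w_i(\tau)<w_i(\tau')$ for all $i$ with $\sigma_i=+$, and $w_i(\tau)>w_i(\tau')$ for all other $i$. Any two compatible runs are related by one of these $2^{t-1}$ relations.

Each relation is transitive. Indeed, let $\tau\prec_\sigma\tau'\prec_\sigma\tau''$. For every $i$ the word $w_i(\tau')$ lies between $w_i(\tau)$ and $w_i(\tau'')$. The first difference of the two outer words is then the earlier of their first differences with the middle word. Both of these positions hold questions, so $\tau$ and $\tau''$ are compatible.

Thus a chain of $\prec_\sigma$ in $S$ has at most $\alpha(S)$ elements. Label each $\tau\in S$ by the list, over all $\sigma$, of the sizes of the longest chains in $S$ ending at $\tau$. There are at most $\alpha(S)^{2^{t-1}}$ labels, and compatible runs have different labels. The projectors with a given label are therefore mutually orthogonal, and their sum has norm at most one.
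\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Lemmas~\ref{lem:projectors} and~\ref{lem:orders} give $\log\alpha(S_0)\geq(n-2)/2^{t-1}$. Apply Lemma~\ref{lem:classical}.
\end{proof}

\subsection{Protocols with a bounded number of queries}

We now discount long runs. Fix $0<\lambda<1$ and put
\[
 H_S=\sum_{\tau\in S}\lambda^{|\tau|}\Pi_\tau\;,\qquad p=t\log\frac2{1-\lambda}\geq1\;.
\]
For a tuple of views $e=(e_1,\dots,e_t)$ let $|e|=\sum_i|e_i|$. We write $e\sqsubseteq\tau$ if each $e_i$ is a prefix of $v_i(\tau)$, and use the same notation between tuples.

\begin{lemma}\label{lem:recursion}
If $S$ is non-empty and $e\sqsubseteq\tau$ for all $\tau\in S$, then $\|H_S\|\leq\lambda^{|e|}\,(2\alpha(S)-1)^p$.
\end{lemma}

\begin{proof}
We use induction on $|S|$, for all $e$ at once. Let $\alpha=\alpha(S)$ and $W=\|H_S\|$, and assume $W>0$. Write $\langle\cdot\rangle$ for the expectation in a unit eigenvector $\phi$ of $H_S$ with eigenvalue $W$. Conflicting pairs do not contribute to $H_S^2$, and $|\tau|\geq|e|$ on $S$. Hence
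\begin{equation}\label{eq:square}
 W^2\leq\lambda^{|e|}W+\Sigma\;,\qquad
 \Sigma=\sum_{\tau\neq\tau'\text{ compatible}}\lambda^{|\tau|+|\tau'|}\langle\Pi_\tau\Pi_{\tau'}\rangle\;.
\end{equation}

The \emph{fork} of a compatible pair is the tuple $f$ in which $f_i$ is the longest common prefix of $w_i(\tau)$ and $w_i(\tau')$. Each $f_i$ is a view, and $e\sqsubseteq f$. Independently for each device, colour every question, including the dummy ones, with an independent uniform bit. For $c\in\{0,1\}^t$, let $S(f,c)$ be the set of $\tau\in S$ such that, for every $i$, the word $w_i(\tau)$ begins with $f_i$ followed by a question of colour $c_i$. Let $\bar c$ be the complement of $c$.

Any pair in $S(f,c)\times S(f,\bar c)$ is compatible and has fork $f$. Conversely, a compatible pair with fork $f$ lies in such a product with probability $2^{-t}$, and then for exactly one $c$. Therefore
\begin{equation}\label{eq:colour}
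 \Sigma=2^t\;\mathbb E\sum_{f\sqsupseteq e}\sum_c\big\langle H_{S(f,c)}H_{S(f,\bar c)}\big\rangle\;.
\end{equation}

Suppose that $A=S(f,c)$ and $B=S(f,\bar c)$ are both non-empty. They are disjoint, so both are smaller than $S$. Every run in $A$ is compatible with every run in $B$, so $\alpha(A)+\alpha(B)\leq\alpha$. The induction hypothesis with the prefix $f$, followed by the inequality of arithmetic and geometric means, gives
\[
 \sqrt{\|H_A\|\,\|H_B\|}\leq\lambda^{|f|}\big((2\alpha(A)-1)(2\alpha(B)-1)\big)^{p/2}\leq\lambda^{|f|}(\alpha-1)^p\;.
\]
Since $\|H_A\phi\|^2\leq\|H_A\|\langle H_A\rangle$, and likewise for $B$, the Cauchy--Schwarz inequality yields
\[
 |\langle H_AH_B\rangle|\leq\lambda^{|f|}(\alpha-1)^p\,\frac{\langle H_A\rangle+\langle H_B\rangle}2\;.
\]
This also holds if $A$ or $B$ is empty. For fixed $f$ the sets $S(f,c)$ partition the runs of $S$ that extend $f$. Inserting the bound into Equation~\eqref{eq:colour} thus gives
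\[
 \Sigma\leq2^t(\alpha-1)^p\sum_{\tau\in S}\lambda^{|\tau|}\langle\Pi_\tau\rangle\sum_{e\sqsubseteq f\sqsubseteq\tau}\lambda^{|f|}
 \leq2^t(\alpha-1)^p\,W\,\frac{\lambda^{|e|}}{(1-\lambda)^t}=\lambda^{|e|}(2\alpha-2)^p\,W\;.
\]
By Equation~\eqref{eq:square}, $W\leq\lambda^{|e|}\big(1+(2\alpha-2)^p\big)\leq\lambda^{|e|}(2\alpha-1)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
By Lemma~\ref{lem:classical}, $\alpha(S_0)<2^k$. Lemma~\ref{lem:projectors} and Lemma~\ref{lem:recursion} with the empty prefix give $2^{n-2}\lambda^R\leq2^{(k+1)p}$, that is,
\[
 n-2\leq s+s\log\frac1{1-\lambda}+R\log\frac1\lambda\;.
\]
Taking $\lambda=R/(R+s)$ proves Equation~\eqref{eq:tradeoff}. Its right-hand side is at most $s\log\big(2\mathrm e(1+R/s)\big)$, which gives the claims for $R=\mathrm{poly}(n)$ and $R=O(n)$. For $s\leq n$ it is also at most $s+R\log\big(\mathrm e(1+n/R)\big)$, and this is $s+o(n)$ when $R=o(n)$.
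\end{proof}

\section{Amplification above rate $1/t$}\label{sec:upper}

\subsection{A game for unknown input distributions}

Fix integers $q,h\geq2$. Let $\sX_a,\sY_a,\sZ_a$ be the Pauli operators on qubit $a$, for $a=0,1,\dots,h$. For each $a\in[h]$ consider the magic square
\begin{equation}\label{eq:magic}
 \begin{array}{ccc}
 \sX_a&\sX_0&\sX_a\sX_0\\
 \sZ_0&\sZ_a&\sZ_a\sZ_0\\
 \sX_a\sZ_0&\sZ_a\sX_0&\sY_a\sY_0
 \end{array}
\end{equation}
The entries of each row and each column commute. Their product is $-I$ for the last column and $I$ otherwise. The \emph{contexts} are the following sets of commuting observables:
\begin{itemize}
\item the rows and columns of these $h$ squares;
\item the pairs $\{\sX_a,\sZ_b\}$ for distinct $a,b\in[h]$;
\item the sets $\mathbf x=\{\sX_1,\dots,\sX_h\}$ and $\mathbf z=\{\sZ_1,\dots,\sZ_h\}$.
\end{itemize}
There are $\kappa\leq8h^2$ contexts. An \emph{outcome} of a context assigns a sign to each of its observables, with the correct product in the case of a row or column.

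\begin{definition}[The game $G(q,h)$]
A \emph{test} consists of two devices $i\neq j$ and a function $\varphi$ from $\{i,j\}\times[q]$ to contexts. On input $y\in[q]^t$, device $i$ receives $y_i$. For every test that involves it, it returns an outcome of the context $\varphi(i,y_i)$. The game is won if in every test the two outcomes agree on the observables they share.
\end{definition}

We encode the answer of a device by $L=L(t,q,h)$ bits, in such a way that every string stands for a valid list of outcomes. Honest devices use $h+1$ EPR pairs for each test and measure the contexts they are assigned. All the observables are real and symmetric, so these devices win on every input.

For $\cY\subseteq[q]^t$, let $\Gamma_{ij}(\cY)$ be the bipartite graph on $\{i,j\}\times[q]$ that joins $(i,y_i)$ to $(j,y_j)$ for each $y\in\cY$. A \emph{frame} in this graph is a family of disjoint connected vertex sets $V_c$, one for each context $c$, such that each has at least two vertices and any two are joined by an edge. We call $y\in\cY$ \emph{$i$-good in $\cY$} if, for some $j$, the graph $\Gamma_{ij}(\cY)$ has a frame with $(i,y_i)\in V_{\mathbf z}$ and $(j,y_j)\in V_{\mathbf x}$.

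\begin{lemma}\label{lem:count}
Let $d(h)=\lceil256c_0h^4\rceil$. In any $\cY\subseteq[q]^t$, at most $t!\,q\,d(h)^{t-1}$ elements are $i$-good for no $i$.
\end{lemma}

\begin{proof}
Let $\cY'$ be the set of these elements. Suppose that $\Gamma_{ij}(\cY')$ has a $K_{2\kappa}$ minor. Merging its vertex sets in pairs gives a frame, which is also a frame in $\Gamma_{ij}(\cY)$. An edge of $\Gamma_{ij}(\cY')$ between $V_{\mathbf z}$ and $V_{\mathbf x}$ comes from an element of $\cY'$, and this element is $i$-good or $j$-good, a contradiction.

By Lemma~\ref{lem:minor}, every subgraph of $\Gamma_{ij}(\cY')$ therefore has a vertex of degree at most $d(h)$. Removing such vertices one at a time orients the edges so that all out-degrees are at most $d(h)$. Fix such an orientation for each pair $\{i,j\}$.

Each $y\in\cY'$ now defines a tournament on $[t]$, through the directions of the edges between the vertices $(i,y_i)$. Every tournament has a directed Hamiltonian path. There are $t!$ choices for the path, $q$ for the coordinate of $y$ at its start, and at most $d(h)$ for each following coordinate.
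\end{proof}

Good inputs certify local randomness. In the next two statements the devices start in an arbitrary state, possibly entangled with a system $E$. We write $O_i$ for the answer of device $i$, and $D'_i$ for its memory after answering.

\begin{lemma}\label{lem:local}
There is $\eta=\eta(t,q,h)>0$ with the following property. Suppose that the devices lose $G(q,h)$ with probability at most $\eta$ on every input in $\cY$. Then on every input that is $i$-good in $\cY$,
\[
 H(O_i|O_{\bar i}D'_{\bar i}E)\geq h-1\;.
\]
\end{lemma}

The proof is in Appendix~\ref{sec:app}. For a distribution $\pi$ on $[q]^t$, let $\cY_\pi=\{y:\pi(y)\geq q^{-2t}\}$.

\begin{cor}\label{cor:round}
If the input $Y$ has distribution $\pi$ and is independent of the devices and $E$, then
\[
 H(O_i|YO_{\bar i}D'_{\bar i}E)\geq(h-1)\Big(\Pr[Y\text{ is $i$-good in }\cY_\pi]-\frac{q^{2t}}\eta\Pr[\mathrm{lose}]\Big)\;.
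\]
\end{cor}

\begin{proof}
The entropy is non-negative for each input, since $O_i$ is classical. If $\Pr[\mathrm{lose}]\geq\eta q^{-2t}$ there is nothing more to prove. Otherwise every input in $\cY_\pi$ is lost with probability at most $\eta$, and we average Lemma~\ref{lem:local} over $Y$.
\end{proof}

\subsection{The protocol}

Let $\gamma=(\delta-1/t)/5$ and $g=\lceil2/\gamma\rceil$. We cut the source into $g$ \emph{segments} of $n_0=n/g$ bits. Segment $\ell$ uses the game $G(q_\ell,h_\ell)$, with answer length $L_\ell$ and with the constant $\eta_\ell$ of Lemma~\ref{lem:local}. The parameters are chosen in the order $\ell=g,g-1,\dots,1$:
\begin{equation}\label{eq:params}
 \mu_\ell=\Big\lceil\frac{8t^2}\gamma\Big(g+\sum_{\ell'>\ell}L_{\ell'}\Big)\Big\rceil\;,\qquad
 h_\ell=1+\mu_\ell b_\ell\;,\qquad q_\ell=2^{b_\ell}\;,
\end{equation}
where the integer $b_\ell\geq\max\{4/\gamma,1/\beta\}$ is so large that
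\begin{equation}\label{eq:b}
 t!\,q_\ell\,d(h_\ell)^{t-1}\leq\tfrac12\,q_\ell^{\,1+t\gamma/2}\;.
\end{equation}
This is possible because $d(h_\ell)$ grows only polynomially in $b_\ell$. None of these parameters depends on $n$.

Segment $\ell$ consists of $N_\ell=n_0/(tb_\ell)$ \emph{blocks}, each an element of $[q_\ell]^t$. We assume that all these numbers are integers. Otherwise we ignore $O(1)$ bits of the source and give them to the adversary. This preserves the Markov condition, and the loss of entropy is absorbed by starting from a slightly smaller $\delta$.

\begin{enumerate}
\item For $\ell=1,\dots,g$, play $N_\ell$ successive rounds of $G(q_\ell,h_\ell)$, with the blocks of segment $\ell$ as inputs.
\item Segment $\ell$ \emph{passes} if at most a fraction $\gamma\eta_\ell q_\ell^{-2t}/(4t)$ of its rounds are lost. When all rounds have been played, abort unless every segment passes.
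\item Let $A_i$ be the string of all answers of device $i$. Output $Z=\bigoplus_{i=1}^t\Ext(A_i,X)$.
\end{enumerate}
Here $\Ext$ is the function of Lemma~\ref{lem:ext} with $\Lambda=\max_\ell L_\ell$, and its inputs are padded with zeros.

The protocol makes $\sum_\ell n_0/b_\ell\leq\beta n$ queries, its questions depend only on $X$, and it runs in polynomial time. Ideal honest devices never lose a round. Each round uses a bounded number of EPR pairs. If the pairs are corrupted independently with a small enough constant probability, the Chernoff bound shows that the protocol aborts with probability $2^{-\Omega(n)}$. It remains to prove soundness.

\subsection{Security of the protocol}

We first locate the entropy of the source. Fix a distribution $P$ of $X$. In each round, let $\pi$ be the distribution of the current block given all earlier bits, taken to be uniform if these bits have probability zero. The round is \emph{light} if its block is not in $\cY_\pi$, \emph{$i$-good} if the block is $i$-good in $\cY_\pi$, and \emph{exceptional} if it is neither light nor $i$-good for any $i$.

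\begin{lemma}\label{lem:source}
Suppose that $P(x)\leq2^{-(1/t+4\gamma)n}$ for all $x$. There are disjoint sets $\cT_{\ell,i}\subseteq\{0,1\}^n$, for $\ell\in[g]$ and $i\in[t]$, of total probability $1-2^{-\Omega(n)}$. Membership in $\cT_{\ell,i}$ depends only on the first $\ell$ segments $x_{\leq\ell}$, and for $x\in\cT_{\ell,i}$:
\begin{enumerate}
\item at least $\gamma N_\ell/(2t)$ rounds of segment $\ell$ are $i$-good;
\item $\Hmin(X|X_{\leq\ell}=x_{\leq\ell})\geq(g-\ell)n_0/t+\gamma n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\iota_\ell=-\log P(x_\ell|x_{<\ell})$, where $x_\ell$ is segment $\ell$. Fix $\ell$ and $x_{<\ell}$, and write $q=q_\ell$ and $N=N_\ell$, so that $q^{tN}=2^{n_0}$ and $N\leq\gamma n_0/4$. We bound the conditional probabilities of three events.
\begin{enumerate}
\item[(a)] $\iota_\ell>2n_0$. This has probability at most $2^{n_0}\cdot2^{-2n_0}=2^{-n_0}$.
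\item[(b)] At least $\gamma N/2$ rounds of the segment are light. Given the past, a round is light with probability at most $q^{-t}$. So this event has probability at most $2^Nq^{-t\gamma N/2}\leq2^{-\gamma n_0/4}$.
\item[(c)] $\iota_\ell>(1/t+2\gamma)n_0$, and all but at most $\gamma N$ rounds of the segment are exceptional. We count such segments by choosing the set of exceptional rounds and then the blocks in order. By Lemma~\ref{lem:count} and Equation~\eqref{eq:b} there are at most
\[
 2^N\big(\tfrac12q^{1+t\gamma/2}\big)^Nq^{t\gamma N}=2^{(1/t+3\gamma/2)n_0}
\]
of them. Their total probability is at most $2^{-\gamma n_0/2}$.
\end{enumerate}

For every $x$ in the support, $\sum_\ell\iota_\ell\geq(1/t+4\gamma)n$. So there is a first $\ell$ with $\iota_\ell>(1/t+2\gamma)n_0$. Discard $x$ if one of the three events occurs for this $\ell$, which happens with total probability $2^{-\Omega(n)}$. Otherwise at least $\gamma N_\ell/2$ rounds of segment $\ell$ are neither light nor exceptional, so the first claim holds for some $i$. Put all strings that begin with $x_{\leq\ell}$ in $\cT_{\ell,i}$, for the least such $i$.

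Finally, since $2n_0\leq\gamma n$,
\[
 -\log P(x_{\leq\ell})\leq(1/t+2\gamma)(\ell-1)n_0+2n_0\leq\ell n_0/t+3\gamma n\;.
\]
Subtracting this from $(1/t+4\gamma)n$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
\emph{Reduction to a product state.} Decompose the initial state as in Equation~\eqref{eq:markov}. The left-hand side of Equation~\eqref{eq:sound} is the average of its values for the individual $\theta$. Since $\theta$ can be read from $C$, we have $\mathbb E_\theta\max_xP(x|\theta)\leq2^{-\delta n}$. By Markov's inequality, $P(\cdot|\theta)$ satisfies the hypothesis of Lemma~\ref{lem:source} except with probability $2^{-\gamma n}$.

For fixed $\theta$ the system $C_1^\theta$ can be prepared from $X$, which is already part of the state in Equation~\eqref{eq:sound}, so we may drop it. We thus assume that the initial state is $\rho_X\otimes\rho_{DC}$ and that Lemma~\ref{lem:source} applies.

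The trace distance in Equation~\eqref{eq:sound} is a sum over $x$. It suffices to show that each of the $gt$ sets $\cT_{\ell,i}$ contributes $2^{-\Omega(n)}$. Fix $\ell$ and $i$, and drop the index $\ell$ from $q,h,\eta,N$. Let $\Omega$ be the event that $X\in\cT_{\ell,i}$ and segment $\ell$ passes.

\medskip\noindent\emph{Entropy of the answers.} As $X$ is independent of $DC$, we may sample its blocks only when they are needed. Consider the situation after round $r$ of segment $\ell$. Let $M_r$ be the memory of device $i$, including its view, and let $O_r$ be its answer in that round. Let $E_r$ consist of $C$, the source bits sampled so far, the memories and answers of all the other devices, and the answers of device $i$ in the earlier segments. Let $T_r$ record whether the round is $i$-good and whether it is lost. For $r=N$, let it also record whether $X\in\cT_{\ell,i}$.

The channel of round $r$ reads the earlier source bits, samples the next block and runs the devices. Conditions 1 and 2 of Lemma~\ref{lem:eat} hold by construction. Condition 3 holds with
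\[
 f=(h-1)\big(\mathbf 1[\text{$i$-good}]-q^{2t}\eta^{-1}\mathbf 1[\text{lost}]\big)\;,
\]
by Corollary~\ref{cor:round} applied for each value of the earlier source bits. The event $\Omega$ is determined by $T_1,\dots,T_N$, and on it $\sum_rf(T_r)\geq(h-1)\gamma N/(4t)$.

Lemma~\ref{lem:eat} provides $\zeta=2^{-\Omega(n)}$. If $\Pr[\Omega]<\zeta$, the contribution of $\cT_{\ell,i}$ is at most $\zeta$. Otherwise we condition on $\Omega$ from now on, and Equation~\eqref{eq:params} gives
\begin{equation}\label{eq:accumulated}
 \Hmin^\zeta(O_1\cdots O_N|E_N)\geq\frac{(h-1)\gamma N}{8t}=\frac{\mu_\ell\gamma n_0}{8t^2}\geq n+n_0\sum_{\ell'>\ell}L_{\ell'}\;.
\end{equation}

\medskip\noindent\emph{The Markov chain.} The questions do not depend on the answers. The final state is therefore unchanged if, after segment $\ell$, device $i$ plays all its remaining rounds before any other device continues. Let $Q$ and $B$ be its questions and answers in these rounds, and put $F=E_NQB$. Then
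\[
 |Q|=(g-\ell)n_0/t\;,\qquad |B|\leq n_0\sum_{\ell'>\ell}L_{\ell'}\;.
\]
The event $\Omega$ is decided by the end of segment $\ell$, so the later source bits are still sampled from $X_{\leq\ell}$ alone. They reach device $i$ only through $Q$. Hence, given the classical parts $X_{\leq\ell}$ and $Q$ of $F$, the source is independent of $A_i$ and of the rest of $F$ jointly. This proves $A_i\leftrightarrow F\leftrightarrow X$. With Lemma~\ref{lem:source} and Equation~\eqref{eq:chain} it also gives
\[
 \Hmin(X|F)=\Hmin(X|X_{\leq\ell}Q)\geq\gamma n\;.
\]
The string $Q$ is generated by a channel acting on $E_N$. By data processing and Equations~\eqref{eq:chain} and~\eqref{eq:accumulated},
\[
 \Hmin^\zeta(A_i|F)\geq\Hmin^\zeta(O_1\cdots O_N|E_N)-|B|\geq n\;.
\]

\medskip\noindent\emph{Extraction.} By Lemma~\ref{lem:ext}, $\Ext(A_i,X)$ is $2^{-\Omega(n)}$-close to uniform and independent of $XF$. The system $F$ contains the other devices, so their remaining answers, and with them all $\Ext(A_j,X)$ for $j\neq i$, are produced by a channel acting on $XF$. The same is true of the decision to abort: segment $\ell$ is known to pass, and $F$ contains the answers of device $i$ in every other segment.

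Consequently $Z$ is $2^{-\Omega(n)}$-close to uniform and independent of $X$, $C$ and that decision. Keeping only the accepting part and multiplying by $\Pr[\Omega]$ bounds the contribution of $\cT_{\ell,i}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The positive statements follow from Theorem~\ref{thm:protocol}. For the second one, let $\beta$ tend to zero slowly enough that the error still tends to zero.

A complete two-device protocol is fooled at entropy $n/2-1$ by Theorem~\ref{thm:all}. By Equation~\eqref{eq:fooled} its error at min-entropy $n/2$ is at least $1/4$. If $\delta<1/t$, Theorem~\ref{thm:queries} shows that a complete protocol with $o(n)$ queries is fooled at entropy $\delta n$ for large $n$, so its error is at least $1/2$.
\end{proof}

\section{Conclusions and open questions}\label{sec:open}

For general min-entropy sources, a fixed number of devices can only handle entropy rates above a positive constant. Neither adaptivity nor a Markov assumption removes this limit. In the Markov model the threshold is exactly $1/2$ for two devices, and exactly $1/t$ for $t$ devices and sublinearly many queries. Several questions remain.

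\begin{enumerate}
\item Can many queries lower the threshold below $1/t$? The first open case is $t=3$, where it lies between $1/4$ and $1/3$. Our lower bounds use only the orthogonality of conflicting runs, and an improvement might come from using the tensor product structure more fully.
\item Do the same thresholds hold when the devices have arbitrary quantum information about the source, as in~\cite{CSW14}? Our security proof uses the Markov condition both to sample the inputs block by block and to extract.
\item Can the threshold be approached with practical resources? The game $G(q,h)$ runs every possible test, and its size grows very quickly from one segment to the preceding one.
\item Does Theorem~\ref{thm:protocol} have an analogue for non-signalling adversaries?
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{sec:app}

By purification and dilation we may assume that the initial state is a unit vector $\psi$, and that each device performs a projective measurement followed by a local channel. Let $y$ be $i$-good, with a frame $(V_c)$ in $\Gamma_{ij}(\cY)$. Choose a test for the devices $i,j$ whose function $\varphi$ equals $c$ on $V_c$ for every context $c$. On input $y$, the outcome of device $i$ in this test is a string $S\in\{\pm1\}^h$, which is a function of $O_i$.

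Let $F$ denote all initial systems other than $D_i$ and $D_j$. By data processing it suffices to prove $H(S|O_jD_jF)\geq h-1$ directly after the projective measurements of devices $i$ and $j$. Below, $\approx$ means equality up to $O(\sqrt\eta)$, with constants that depend only on $q$ and $h$.

\paragraph{The observables.} For a vertex $\nu\in V_c$ and an observable $P\in c$, let $P^\nu$ be the $\pm1$-valued operator that describes the sign reported for $P$, in the chosen test, by the device and question $\nu$. For fixed $\nu$ these operators commute. If $c$ is a row or column, they satisfy its product rule exactly.

If $\nu$ and $\nu'$ are adjacent and both report $P$, the winning condition gives $\|P^\nu\psi-P^{\nu'}\psi\|\leq2\sqrt\eta$. The union of the sets $V_c$ with $P\in c$ is connected and has at most $2q$ vertices. Hence
\begin{equation}\label{eq:agree}
 P^\nu\psi\approx P^{\nu'}\psi
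\end{equation}
for any two vertices in this union. Each $V_c$ contains vertices of both devices. For every $P$, fix one such operator $P'$ on device $i$ and one $P''$ on device $j$.

Consider a word $P_1\cdots P_r$ of length $O(h)$, and vertices $\nu_1,\dots,\nu_r$ of device $i$ in the frame that report the respective letters. Operators on different devices commute. Applying Equation~\eqref{eq:agree} to one letter at a time, starting from the right, gives
\[
 P_1^{\nu_1}\cdots P_r^{\nu_r}\psi\approx P_r''\cdots P_1''\psi\approx P_1'\cdots P_r'\psi\;.
\]
So the vector is approximately independent of the choice of vertices. In particular, adjacent letters from a common context $c$ can be represented at the same vertex of $V_c$. Anywhere in the word, and at a cost of $O(\sqrt\eta)$, we may therefore exchange two such letters, apply the product rule of a row or column, or use $P^2=I$.

These rules make $\sX_a$ and $\sZ_a$ anticommute. Indeed, the bottom row of the square~\eqref{eq:magic} rewrites its last entry as the four-letter word $\sZ_0\,\sX_a\,\sZ_a\,\sX_0$, and the last column rewrites it as $-\sZ_0\,\sZ_a\,\sX_a\,\sX_0$. The outer letters cancel. For distinct $a,b\in[h]$, the letters $\sX_a$ and $\sZ_b$ share a context and so commute.

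Let $\nu=(i,y_i)\in V_{\mathbf z}$. For a non-empty set $J\subseteq[h]$ put $Z_J=\prod_{b\in J}\sZ_b^\nu$, and choose $a\in J$. We conclude that
\begin{equation}\label{eq:anti}
 \sX_a'Z_J\sX_a'\psi\approx-Z_J\psi\;.
\end{equation}

\paragraph{The entropy.} Let $\omega_s$ be the subnormalised state of $O_jD_jF$ on the event $S=s$, and let $\hat\omega_J=\sum_s\big(\prod_{b\in J}s_b\big)\omega_s$. By duality, $\|\hat\omega_J\|_1=\langle\psi|Z_J\otimes K|\psi\rangle$ for a Hermitian operator $K$ on $D_jF$, of norm at most one, that commutes with the measurement of device $j$ on question $y_j$.

As $\nu'=(j,y_j)$ lies in $V_{\mathbf x}$, the operator $\sX_a^{\nu'}$ is a function of that measurement, and so it commutes with $Z_J\otimes K$. Equations~\eqref{eq:agree} and~\eqref{eq:anti} now give
\[
 \langle\psi|Z_J\otimes K|\psi\rangle
 =\langle\psi|\sX_a^{\nu'}(Z_J\otimes K)\sX_a^{\nu'}|\psi\rangle
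 \approx\langle\psi|\sX_a'Z_J\sX_a'\otimes K|\psi\rangle
 \approx-\langle\psi|Z_J\otimes K|\psi\rangle\;.
\]
Thus $\|\hat\omega_J\|_1=O(\sqrt\eta)$ for all $J\neq\emptyset$. By Fourier inversion,
\[
 \sum_s\big\|\omega_s-2^{-h}\hat\omega_\emptyset\big\|_1\leq\sum_{J\neq\emptyset}\|\hat\omega_J\|_1=O(\sqrt\eta)\;.
\]
So $S$ is $O(\sqrt\eta)$-close to uniform and independent of $O_jD_jF$. The Alicki--Fannes continuity bound~\cite{AF04} does not depend on the dimension of the conditioning system. It gives $H(S|O_jD_jF)\geq h-1$ once $\eta$ is small enough in terms of $q$ and $h$. \qed

\begin{thebibliography}{BPPP14}

\bibitem[AF04]{AF04} R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A} 37, L55, 2004.

\bibitem[Ark12]{Ark12} A.~Arkhipov. Extending and characterizing quantum magic games. arXiv:1209.3819.

\bibitem[APS16]{APS16} R.~Arnon-Friedman, C.~Portmann and V.~B.~Scholz. Quantum-proof multi-source randomness extractors in the Markov model. TQC 2016. arXiv:1510.06743.

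\bibitem[BPPP14]{BPPP14} J.~Bouda, M.~Paw{\l}owski, M.~Pivoluska and M.~Plesch. Device-independent randomness extraction for arbitrarily weak min-entropy source. arXiv:1402.0974.

\bibitem[BRG+13]{BRG13} F.~G.~S.~L.~Brand\~ao, R.~Ramanathan, A.~Grudka, K.~Horodecki, M.~Horodecki, P.~Horodecki, T.~Szarek and H.~Wojew\'odka. Robust device-independent randomness amplification with few devices. arXiv:1310.4544.

\bibitem[CSWi14]{CSWi14} A.~Cabello, S.~Severini and A.~Winter. Graph-theoretic approach to quantum correlations. \emph{Phys. Rev. Lett.} 112, 040401, 2014.

\bibitem[CRSV18]{CRSV18} R.~Chao, B.~W.~Reichardt, C.~Sutherland and T.~Vidick. Test for a large amount of entanglement, using few measurements. \emph{Quantum} 2, 92, 2018.

\bibitem[CSW14]{CSW14} K.-M.~Chung, Y.~Shi and X.~Wu. Physical randomness extractors: generating random numbers with minimal assumptions. arXiv:1402.4797.

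\bibitem[CR12]{CR12} R.~Colbeck and R.~Renner. Free randomness can be amplified. \emph{Nature Physics} 8, 450, 2012.

\bibitem[CVY13]{CVY13} M.~Coudron, T.~Vidick and H.~Yuen. Robust randomness amplifiers: upper and lower bounds. arXiv:1305.6626.

\bibitem[CY14]{CY14} M.~Coudron and H.~Yuen. Infinite randomness expansion and amplification with a constant number of devices. arXiv:1310.6755.

\bibitem[FSA+13]{FSA13} T.~Fritz, A.~B.~Sainz, R.~Augusiak, J.~B.~Brask, R.~Chaves, A.~Leverrier and A.~Ac\'in. Local orthogonality as a multipartite principle for quantum correlations. \emph{Nature Communications} 4, 2263, 2013.

\bibitem[Gy\'a87]{Gya87} A.~Gy\'arf\'as. Problems from the world surrounding perfect graphs. \emph{Zastosowania Matematyki} 19, 413, 1987.

\bibitem[HJPW04]{HJPW04} P.~Hayden, R.~Jozsa, D.~Petz and A.~Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Commun. Math. Phys.} 246, 359, 2004.

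\bibitem[KA20]{KA20} M.~Kessler and R.~Arnon-Friedman. Device-independent randomness amplification and privatization. arXiv:1705.04148.

\bibitem[Kos84]{Kos84} A.~V.~Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. \emph{Combinatorica} 4, 307, 1984.

\bibitem[Li26]{Li26} X.~Li. Asymptotically optimal two source extractors for arbitrary constant entropy rate. arXiv:2611.32086.

\bibitem[Mer90]{Mer90} N.~D.~Mermin. Simple unified form for the major no-hidden-variables theorems. \emph{Phys. Rev. Lett.} 65, 3373, 1990.

\bibitem[MFSR22]{MFSR22} T.~Metger, O.~Fawzi, D.~Sutter and R.~Renner. Generalised entropy accumulation. FOCS 2022. arXiv:2203.04989.

\bibitem[MS17]{MS17} C.~A.~Miller and Y.~Shi. Randomness in nonlocal games between mistrustful players. \emph{Quantum Inf. Comput.} 17, 595, 2017.

\bibitem[Mir71]{Mir71} L.~Mirsky. A dual of Dilworth's decomposition theorem. \emph{Amer. Math. Monthly} 78, 876, 1971.

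\bibitem[Per90]{Per90} A.~Peres. Incompatible results of quantum measurements. \emph{Phys. Lett. A} 151, 107, 1990.

\bibitem[PP14]{PP14} M.~Plesch and M.~Pivoluska. Device-independent randomness amplification with a single device. arXiv:1305.0990.

\bibitem[PP15]{PP15} M.~Pivoluska and M.~Plesch. Device independent random number generation. arXiv:1502.06393.

\bibitem[Ram23]{Ram23} R.~Ramanathan. Finite device-independent extraction of a block min-entropy source against quantum adversaries. arXiv:2304.09643.

\bibitem[TSS13]{TSS13} L.~P.~Thinh, L.~Sheridan and V.~Scarani. Min-entropy sources for Bell tests. arXiv:1304.3598.

\bibitem[Tho84]{Tho84} A.~Thomason. An extremal function for contractions of graphs. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 261, 1984.

\bibitem[Tom16]{Tom16} M.~Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.

\end{thebibliography}

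\end{document}
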